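# Limits on the Choice of Penalty in Block Thresholding Wavelet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound what can be gained by changing the penalty in block thresholding. We work in the Gaussian sequence model with disjoint blocks of common length $L$, and compare rules at their best nonrandom tuning for the given signal. For every signal, hard thresholding has at most twice the risk of any monotone rule, that is, any rule whose shrinkage factor lies in $[0,1]$ and is nondecreasing in the block norm. For $L\ge2$, the best monotone rule has at most $L/(L-1)$ times the risk of any orthogonally equivariant rule applied to all blocks. Both constants are sharp. For $L=1$, hard thresholding is within a factor 5 of every nondecreasing penalty. With $d$ coefficients and $L\le\sqrt d$, the largest factor by which the block SCAD rule of Park (2010), with shape parameter $a$, improves on the block James–Stein rule is $(2/a+o(1))\log d$. The largest factor by which it falls behind hard thresholding is $(2+o(1))\log d$. We also construct a data-driven estimator that attains the best monotone risk up to a factor $1+O(\epsilon)$ and an additive term $O(\epsilon^{-5/2}\log^2d)$.

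*Keywords and Phrases:* Block thresholding; Hard thresholding; Isotonic regression; Oracle risk; SCAD penalty; Wavelet regression.

## 1 Introduction

A block thresholding estimator divides the empirical wavelet coefficients into groups and multiplies each group by a factor that depends on its norm. Hall et al (1999) keep or kill each block, and Cai (1999) uses the James–Stein factor. Cai and Zhou (2009) choose the block length and threshold by Stein's unbiased risk estimate (SURE). Park (2010) retains this tuning method but derives the factor from the SCAD penalty (Antoniadis and Fan, 2001; Fan and Li, 2001), so that large blocks are not shrunk. He obtains the same kind of minimax bounds as Cai and Zhou (2009), and smaller errors in many simulations. This raises the question of how much SCAD gains, and how much more another penalty could gain. Minimax theory cannot answer it, because it sees only the least favorable signals.

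Some comparisons between selection and shrinkage are known. The ideal diagonal projection has at most twice the risk of the ideal diagonal linear estimator (Donoho and Johnstone, 1994), and Peng and Yang (2022) study the corresponding comparison for fixed nested models. The selected set does not depend on the noise in these results, so they do not cover thresholding. Donoho et al (1990) show that projections are within a factor 2.22 of the minimax risk over hyperrectangles. The closest work is Johnson et al (2015), who compare two scalar rules. They show that each soft threshold is matched up to a bounded risk ratio by a hard threshold, which need not depend on the mean, and that the converse fails. Their numerical value for the bound is 1.8.

In this paper we prove a lower bound that holds for all penalties and at every signal. If $L\ge2$, no block penalty can bring the risk below $(L-1)/(2L)$ times that of the best block hard threshold, even if the penalty is designed with knowledge of the signal. The bound is the product of two sharp inequalities. It has no analogue for arbitrary penalties when $L=1$, but there we obtain the fraction $1/5$ for nondecreasing penalties. We then find the largest gain of block SCAD over block James–Stein, and its largest loss against hard thresholding, with exact leading constants. A data-driven estimator removes that loss, up to a polylogarithmic additive term.

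Section 2 sets out the model and the classes of rules. Section 3 gives the lower bounds and the data-driven estimator. Section 4 compares the SCAD, James–Stein and hard rules. Section 5 contains the proofs.

## 2 Background

Consider regression on $n=2^J$ equally spaced points with Gaussian errors of known variance, scaled to be one. An orthonormal wavelet transform leads to the sequence model
$$y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad j_0\le j<J,\quad 1\le k\le2^j,\tag{1}$$
with independent standard normal $z_{j,k}$. We work in this model throughout, take $j_0\ge2$, and estimate the levels $j\ge J$ by zero. The Besov body $B^s_{p,q}(M)$ consists of the sequences for which $\{2^{j(s+1/2-1/p)}\|\theta_j\|_p\}_{j\ge j_0}$ has $l_q$ norm at most $M$.

After rescaling, a single level has the form
$$x=\theta+z,\qquad z\sim N(0,I_d).\tag{2}$$
For a divisor $L$ of $d$, let $x_b$ and $\theta_b$ denote the consecutive blocks of length $L$, and put $S_b=\|x_b\|$. A *profile* is a real Borel function $c$ on $(0,\infty)$. It defines the estimator $\hat\theta_b=c(S_b)x_b$, whose total risk is
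$$R_L(c,\theta)=\sum_bE\|c(S_b)x_b-\theta_b\|^2.$$
Every orthogonally equivariant rule on $\mathbb R^L$ is of this form. We call $c$ *shrinking* if $0\le c\le1$, and *monotone* if it is shrinking and nondecreasing.

The hard and James–Stein profiles are $c^{HT}_t(r)=I(r>t)$ and $c^{JS}_\lambda(r)=(1-\lambda/r^2)_+$, where $0\le t,\lambda\le\infty$. For fixed $a>2$, the block SCAD profile of Park (2010) is
$$c^{SC}_\lambda(r)=\begin{cases}(1-\lambda/r^2)_+,&r^2\le2\lambda,\\ (a-1-a\lambda/r^2)/(a-2),&2\lambda<r^2\le a\lambda,\\ 1,&r^2>a\lambda.\end{cases}\tag{3}$$
All three are monotone. Park's SURE-Block-SCAD estimator uses $a=3.7$ and chooses $\lambda$ and $L\le\sqrt d$ from the data. We interpret its branch for very sparse levels as (3) with $L=1$ and $\lambda=\lambda_d$, where
$$\lambda_d=2\log d.$$

More generally, suppose that $\hat\theta_b$ minimizes $\frac12\|x_b-v\|^2+p(\|v\|)$, with ties broken measurably as a function of $S_b$. Then the estimator has a profile, which is shrinking if $p$ is nondecreasing.

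If in addition $p(\sqrt u)$ is concave in $u$, the profile is monotone. To see this, use the standard representation $p(\sqrt u)=\min_{0\le w\le\infty}\{wu/2+p^*(w)\}$, with $\infty\cdot0=0$. Minimizing first over $v$ gives $c=1/(1+w)$. Hence $c$ minimizes $S_b^2(1-c)/2+p^*(1/c-1)$, and such minimizers are nondecreasing in $S_b$. This covers all nondecreasing concave penalties, as well as the ridge and elastic net penalties.

We write $R_L^{\rm all}(\theta)$, $R_L^{\rm sh}(\theta)$ and $R_L^{\rm mon}(\theta)$ for the infimum of $R_L(c,\theta)$ over all profiles, shrinking profiles and monotone profiles. Likewise $R_L^{HT}$, $R_L^{JS}$ and $R_L^{SC}$ are infima over the threshold. These are oracle risks: the profile may depend on $\theta$, but it is nonrandom and common to all blocks. Omitting the subscript $L$ means that we also minimize over
$$\mathcal L_d=\{L:\ L\text{ divides }d,\ L\le\sqrt d\}.$$

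## 3 Lower bounds and a data-driven estimator

Section 3.1 compares the oracle risks at a fixed block length. Section 3.2 shows that the monotone oracle risk can be approached without knowledge of $\theta$.

### 3.1 Lower bounds for arbitrary penalties

Our main result is nonasymptotic and has no remainder terms.

**Theorem 1.** *In the model (2), let $L$ divide $d$. The following hold for every $\theta\in\mathbb R^d$.*

*(i) $R_L^{\rm mon}(\theta)\ge\frac12R_L^{HT}(\theta)$, with equality when $|\theta_i|=1$ for all $i$.*

*(ii) $R_L^{\rm all}(\theta)\ge\frac{L-1}{L}R_L^{\rm mon}(\theta)$. For each $d$ and $L$, including $L=1$, no larger constant is valid for all $\theta$.*

*(iii) $R_1^{\rm sh}(\theta)\ge\frac15R_1^{HT}(\theta)$.*

Together these give, for every $L$ and $\theta$,
$$R_L^{\rm all}(\theta)\ge\frac{L-1}{2L}R_L^{HT}(\theta),\qquad R_L^{\rm sh}(\theta)\ge\frac15R_L^{HT}(\theta).\tag{4}$$
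By (i), the best constant in the first inequality is at most $1/2$, so it tends to $1/2$ as $L\to\infty$. We do not determine it for fixed $L\ge2$, and we do not claim that $1/5$ is sharp.

The proofs are unchanged if the empirical distribution of the blocks $\theta_b$ is replaced by a compactly supported prior. For a spherically symmetric prior, $R_L^{\rm all}$ becomes the Bayes risk. Thus in dimension $L\ge2$ every such prior admits a keep-or-kill rule within a factor $2L/(L-1)$ of the Bayes risk.

Part (i) is the simplest case of an exact formula for rules that use finitely many shrinkage factors. For a finite set $V$ with $\{0,1\}\subset V\subset[0,1]$, let $R_L^V$ be the oracle risk over monotone profiles with values in $V$.

**Proposition 1.** *For every $d$ and every $L$ dividing $d$,*
$$\sup_{\theta\ne0}\frac{R_L^V(\theta)}{R_L^{\rm mon}(\theta)}=1+\sup_{0<u<1}\frac{\operatorname{dist}(u,V)^2}{u(1-u)}.$$
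*Among sets of $N\ge2$ elements, the smallest value is $\sec^2(\pi/(2N))$. It is attained by*
$$V_N=\left\{\frac12-\frac{\cos((2i-1)\pi/(2N))}{2\cos(\pi/(2N))}:\ 1\le i\le N\right\}.$$

For example, $V_3=\{0,1/2,1\}$. The best rule that kills small blocks, halves intermediate ones and keeps large ones is therefore within a factor $4/3$ of every monotone rule.

### 3.2 A data-driven estimator

We combine Proposition 1 with the randomized splitting of Nemirovski (2000) and with exponential weighting. For $d\ge3$ and $0<\epsilon\le1/2$, put
$$\tau^2=\frac{\epsilon^2}{7\lambda_d},\qquad L_0=\frac{32\lambda_d}{\epsilon^2},\qquad N=\lceil\epsilon^{-1/2}\rceil,\qquad\rho_L^2=(1+\tau^2)\left(L+2\sqrt{L\lambda_d}+2\lambda_d\right).$$
Draw $z'\sim N(0,I_d)$ independently of $x$. Then $x'=x+\tau z'$ and $x''=x-z'/\tau$ are independent. For each $L\in\mathcal L_d$, apply the following *candidate profiles* to $x'$.

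- If $L<L_0$, use all profiles $\max\{c(r),1-\rho_L/r\}$ in which $c$ is monotone with values in $V_N$.
- If $L\ge L_0$, use $c_\lambda^{JS}$ with $\lambda=(1+\epsilon)(1+\tau^2)L$.

On the observed block norms, a monotone $V_N$-valued profile is determined by $N-1$ cut points. Hence the candidates produce at most $(d+1)^N$ distinct vectors $v$. Average these vectors with weights proportional to
$$\exp\left\{-\frac{\|x''-v\|^2}{4(1+\tau^{-2})}\right\},$$
and let $\hat\theta^\epsilon$ be the conditional expectation of the average given $x$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d\ge3$, $0<\epsilon\le1/2$ and $\theta\in\mathbb R^d$,*
$$E\|\hat\theta^\epsilon-\theta\|^2\le(1+C\epsilon)R^{\rm mon}(\theta)+C\epsilon^{-5/2}\log^2d.$$

Since $R^{\rm mon}\le d$, the choice $\epsilon=\min(1/2,d^{-2/7})$ gives an excess risk per coordinate of order at most $d^{-2/7}\log^2d$. The corresponding remainders are $d^{-1/4}\log^{5/2}d$ in Theorem 1 of Cai and Zhou (2009) and $d^{\eta-1/4}$ in Theorem 1 of Park (2010), against the larger benchmarks $R^{JS}$ and $R^{SC}$. For $L=1$, the empirical Bayes method of Zhang (2005) also learns the shape of the rule from the data. Our estimator serves to show that the benchmark is attainable, and we make no claim about its computational cost.

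In the model (1), let $\hat\theta^W$ apply $\hat\theta^\epsilon$ to each rescaled level. Summing over the levels gives
$$E\|\hat\theta^W-\theta\|^2\le\frac{1+C\epsilon}{n}\sum_{j_0\le j<J}R^{\rm mon}(\sqrt n\,\theta_j)+\sum_{j\ge J}\|\theta_j\|^2+\frac{C\log^3n}{\epsilon^{5/2}n}.\tag{5}$$
By (4), we may replace $R^{\rm mon}$ by $5R^{\rm sh}$. One estimator thus competes, at every signal, with every nonrandom levelwise choice of a nondecreasing penalty and a block length in $\mathcal L_{2^j}$.

## 4 Comparison of three block thresholding rules

Park (2010) compares SCAD, James–Stein and hard block thresholding by simulation. The hard rule in that study is not tuned by SURE, so the effects of shape and tuning are mixed. The next theorem compares the three shapes when each has its best threshold and block length.

**Theorem 3.** *Fix $a>2$.*

*(i) For all $d$ and $\theta$,*
$$R^{HT}(\theta)\le2R^{SC}(\theta),\qquad R^{SC}(\theta)\le\frac{a^2}{(a-1)(a-2)}R^{JS}(\theta).$$

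*(ii) As $d\to\infty$,*
$$\sup_{\theta\ne0}\frac{R^{JS}(\theta)}{R^{SC}(\theta)}=\left(\frac2a+o(1)\right)\log d.$$

*(iii) As $d\to\infty$,*
$$\sup_{\theta\ne0}\frac{R^{SC}(\theta)}{R^{HT}(\theta)}=(2+o(1))\log d,$$
*and the same holds with $R^{\rm mon}$ in place of $R^{HT}$.*

For $a=3.7$, the oracle risk of SCAD is never more than 2.99 times that of James–Stein, and it can be smaller by a factor of about $0.54\log d$. This supports Park's proposal. Part (iii) shows how much room it leaves. The factor $2\log d$ is familiar from Donoho and Johnstone (1994), where the benchmark is an ideal risk that no estimator attains uniformly. Here SCAD loses the same factor against ordinary hard thresholding.

One example gives both lower bounds. For $\beta>1$ and large $d$, put $k=\lceil\log^4d\rceil$. Let $\theta^{(\beta)}$ have entries $\mu=\sqrt{\beta\lambda_d}$ at the positions $i\lceil\sqrt d\rceil$, $1\le i\le k$, and zeros elsewhere. We call the nonzero entries spikes. Let $\hat\theta^{JS}(\lambda,L)$ and $\hat\theta^{SC}(\lambda,L)$ denote the two block estimators.

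**Proposition 2.** *Fix $\beta>1$ and let $d\to\infty$.*

*(i) $R^{HT}(\theta^{(\beta)})\le(1+o(1))k$. If $\beta>a$, the same bound holds for $R^{SC}$.*

*(ii) We have*
$$E\inf_{\lambda,\ L\in\mathcal L_d}\|\hat\theta^{JS}(\lambda,L)-\theta^{(\beta)}\|^2\ge(1-o(1))\frac{k\lambda_d}{\beta}.$$
*If $\beta<2$, the same bound holds for $\hat\theta^{SC}$.*

The infimum in (ii) is inside the expectation. The bound therefore covers every data-driven tuning, including that of SURE-Block-SCAD. The logarithmic loss also occurs at a single signal that does not change with $n$.

**Corollary 1.** *In the model (1), fix $\epsilon\in(0,1/2]$, $s,M>0$ and $1\le p,q\le\infty$. There exist $\theta\in B^s_{p,q}(M)$ and $\gamma>0$ with the following property. For infinitely many $n$, every levelwise block SCAD estimator, with any data-dependent thresholds and block lengths in $\mathcal L_{2^j}$, has risk at least $\gamma\log n$ times that of $\hat\theta^W$.*

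## 5 Proofs

Throughout, $C$ is a constant whose value may change between occurrences. Fix $L$ and $\theta$, abbreviate $R_L(c,\theta)$ to $R(c)$, and define
$$g(r)=(2\pi)^{-L/2}\sum_b\int_{\|\omega\|=1}e^{-\|r\omega-\theta_b\|^2/2}\,d\omega,\qquad\delta(r)=r+\frac{g'(r)}{g(r)},\qquad h(r)=\frac{\delta(r)}r.$$
Here $d\omega$ is surface measure, or counting measure if $L=1$. For a function $\varphi$ of $r$, write
$$\langle\varphi\rangle=\sum_bE\varphi(S_b)=\int_0^\infty\varphi(r)r^{L-1}g(r)\,dr.$$

The function $e^{r^2/2}g(r)$ is the Laplace transform of a symmetric finite measure with compact support, and $\delta$ is its logarithmic derivative. Thus $\delta$ is analytic, $\delta(0)=0$, $\delta'\ge0$, and $\delta,\delta',\delta''$ are bounded. It follows that $h(r)=\int_0^1\delta'(rw)\,dw$ is nonnegative, bounded and Lipschitz.

The first lemma is the radial form of the identities of Brown (1971) and Stein (1981).

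**Lemma 1.** *For every profile $c$ and every bounded Lipschitz function $\varphi$,*
$$R(c)=\langle r^2(h-2ch+c^2)\rangle=R(h)+\langle r^2(c-h)^2\rangle,\tag{6}$$
$$\langle r^2(1-h)\varphi\rangle=\langle L\varphi+r\varphi'\rangle.\tag{7}$$
*Moreover $R(c_t^{HT})=A(t)+B(t)$, where the functions*
$$A(t)=\langle r^2hI(r\le t)\rangle,\qquad B(t)=\langle r^2(1-h)I(r>t)\rangle=t^Lg(t)+L\langle I(r>t)\rangle\tag{8}$$
*are nonnegative.*

*Proof.* Differentiating $g$ shows that $\sum_bE\{c(S_b)\theta_b^Tx_b\}=\langle r^2ch\rangle$ whenever $\langle r^2c^2\rangle<\infty$. In particular $\|\theta\|^2=\langle r^2h\rangle$. Expanding the loss gives (6), and both sides are infinite if $\langle r^2c^2\rangle=\infty$. Since $r^{L+1}(1-h)g=-r^Lg'$, integration by parts gives (7) and (8). $\square$

The next lemma identifies the best monotone profile as the isotonic regression of $h$. The construction by convex minorants is classical (Barlow et al, 1972). The signs in (8) ensure that the result lies in $[0,1]$ without truncation.

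**Lemma 2.** *There is a monotone Lipschitz profile $\bar h$ with the following properties.*

*(i) $\langle r^2(h-\bar h)\varphi\rangle=0$ if $\varphi$ is a bounded Borel function of $\bar h$, and $\langle r^2(h-\bar h)\varphi\rangle\le0$ if $\varphi$ is bounded and nondecreasing.*

*(ii) $\langle\bar h\rangle\le\langle h\rangle$, and $r\bar h'\le\delta'$ almost everywhere.*

*(iii) For every monotone profile $c$,*
$$R(c)\ge\langle r^2\bar h(1-\bar h)\rangle+\langle r^2(c-\bar h)^2\rangle,\tag{9}$$
*with equality if $c$ is a function of $\bar h$. In particular $R_L^{\rm mon}=\langle r^2\bar h(1-\bar h)\rangle$.*

*Proof.* Put $W(t)=\langle r^2I(r\le t)\rangle$. Regard $A$ as a function of $W$ on $[0,W(\infty)]$, so that its slope is $h$. Let $\bar A$ be its greatest convex minorant and put $G=A-\bar A$. Then $G$ is continuous, nonnegative and zero at both ends.

On each component of $\{G>0\}$ the minorant is affine. At an interior zero of $G$, the convex function $\bar A$ touches the differentiable function $A$ from below, so it is differentiable with the same slope. Hence the slope $\bar h$ of $\bar A$, viewed as a function of $r$, is continuous and nondecreasing. It is constant on each component of $\{G>0\}$ and equals $h$ on $\{G=0\}$.

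Since $A\ge0$, the line of slope zero through the left endpoint of the graph lies below $A$. Since $B\ge0$, so does the line of slope one through the right endpoint. Both lines therefore lie below $\bar A$, which gives $0\le\bar h\le1$.

If $r_1<r_2$ and $\bar h(r_1)<\bar h(r_2)$, let $t_1$ and $t_2$ be the first and last zeros of $G$ in $[r_1,r_2]$. Then $\bar h(r_2)-\bar h(r_1)=h(t_2)-h(t_1)$. Thus $\bar h$ is Lipschitz.

(i) The function $h-\bar h$ vanishes on $\{G=0\}$ and has zero $dW$-integral on each component of $\{G>0\}$. This proves the equality. Also $\langle r^2(h-\bar h)I(r>t)\rangle=-G(t)\le0$. A bounded nondecreasing function is almost everywhere a constant plus a positive mixture of these indicators, which proves the inequality.

(ii) Apply (i) to $\varphi=-\min(r^{-2},K)$ and let $K\to\infty$. Dominated convergence gives $\langle h-\bar h\rangle\ge0$. On $\{G>0\}$ we have $r\bar h'=0\le\delta'$. Almost everywhere on $\{G=0\}$ we have $r\bar h'=rh'=\delta'-h\le\delta'$.

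(iii) Apply (i) in (6), with $\varphi=1$ and $\varphi=c$. $\square$

The third lemma supplies the extremal examples. It also gives a lower bound used for Theorems 2 and 3.

**Lemma 3.** *If $\|\theta_b\|^2=\nu$ for all $b$, then $\bar h\equiv\nu/(L+\nu)$. For arbitrary $\theta$, every monotone $c$ satisfies*
$$E\|c(S_b)x_b-\theta_b\|^2\ge\frac{L\|\theta_b\|^2}{L+\|\theta_b\|^2}.\tag{10}$$
*Consequently $R^{\rm mon}(\theta)\ge D(\theta)$, where $D(\theta)=\sum_i\theta_i^2/(1+\theta_i^2)$.*

*Proof.* For equal block norms, $e^{r^2/2}g(r)$ is proportional to $\sum_jp_jr^{2j}$, where $p_j=(\nu/4)^j/\{j!\,\Gamma(L/2+j)\}$. Therefore
$$h(r)=\frac{\sum_jp_jr^{2j}\,\nu/(L+2j)}{\sum_jp_jr^{2j}}.$$
This averages a nonincreasing sequence with weights that have a monotone likelihood ratio in $r$, so $h$ is nonincreasing. Hence $A$ is concave in $W$, and $\bar A$ is its chord, of slope $\nu/(L+\nu)$. Applying (9) to a single block gives (10). The last assertion follows from the concavity of $u/(1+u)$. $\square$

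**Proof of Proposition 1 and Theorem 1 (i).** Round $\bar h$ to the nearest point of $V$, taking the smaller one in a tie. The result is a monotone profile and a function of $\bar h$, so equality holds in (9). This gives the upper bound for the ratio.

Conversely, Lemma 3 allows us to make $\bar h$ equal to any constant $u\in(0,1)$. By (9), the ratio is then exactly $1+\operatorname{dist}(u,V)^2/\{u(1-u)\}$. For $V=\{0,1\}$ its maximum is 2, attained at $u=1/2$, that is, at $\nu=L$. This proves Theorem 1 (i).

To optimize over $V$, take $0<\alpha<\pi/2$. Write $u=(1-\cos\phi)/2$ with $0<\phi<\pi$. For $v\in[0,1]$ define $\psi\in[\alpha,\pi-\alpha]$ by $\cos\psi=(1-2v)\cos\alpha$. Then
$$(u-v)^2\le u(1-u)\tan^2\alpha\iff\cos(\phi+\alpha)\le\cos\psi\le\cos(\phi-\alpha)\iff|\phi-\psi|\le\alpha.$$
Covering $(0,\pi)$ by $N$ intervals of length $2\alpha$ requires $\alpha\ge\pi/(2N)$. At $\alpha=\pi/(2N)$, the centers $\psi=(2i-1)\alpha$ give a cover, and they correspond to $V_N$. $\square$

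**Proof of Theorem 1 (ii).** By (6) and (7),
$$R_L^{\rm all}=\langle r^2(1-h)h\rangle=\langle Lh+rh'\rangle=(L-1)\langle h\rangle+\langle\delta'\rangle.$$
By Lemma 2 and (7),
$$R_L^{\rm mon}=\langle r^2(1-\bar h)\bar h\rangle=\langle r^2(1-h)\bar h\rangle=\langle L\bar h+r\bar h'\rangle\le L\langle h\rangle+\langle\delta'\rangle.$$
The inequality follows because $\delta'\ge0$.

For sharpness, let every block equal $(\mu,0,\dots,0)$ and let $\mu\to\infty$. By Lemma 3, the monotone oracle risk per block tends to $L$. The profile $c(r)=\mu/r$ projects $x_b$ onto the sphere of radius $\mu$. Its error has norm at most $2\|z_b\|$, and converges to $z_b$ with its first coordinate set to zero. Its risk per block therefore tends to $L-1$. $\square$

For part (iii), take $L=1$ and put $u(r)=\min\{\delta(r),r\}$, which is nondecreasing. By (6), the best shrinking profile is $\min(h,1)$. Hence (7) gives
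$$R_1^{\rm sh}=\langle r^2(1-h)\min(h,1)\rangle=\int_0^\infty u'g.\tag{11}$$
Let $\Psi(w)=e^{w^2/2}\int_w^\infty e^{-y^2/2}dy$ be Mills' ratio. For $w\ge0$ we have $\Psi'=w\Psi-1\in[-1,0]$. Also $\Psi(0)=\sqrt{\pi/2}$ and $\Psi(1/2)<1$. The next lemma bounds the tail term in $B(t)$.

**Lemma 4.** *If $L=1$, then for all $t\ge0$,*
$$\int_t^\infty g\le\Psi(|t-\delta(t)|)g(t)+2\int_t^\infty u'g.$$

*Proof.* Put $v=r-\delta$, so that $g'=-vg$. The function $v$ is analytic and tends to infinity, so it has finitely many zeros on $[0,\infty)$. Where $v>0$ we have $u'=\delta'$, and
$$\{\Psi(v)g\}'=\{-1-\Psi'(v)u'\}g\le(u'-1)g.$$
Where $v<0$ we have $u'=1$, and
$$\{\Psi(-v)g\}'=\{1+\Psi'(-v)\delta'\}g\le g.$$
In both cases $\{\Psi(|v|)g\}'\le(2u'-1)g$. Integrate over $(t,\infty)$. $\square$

**Proof of Theorem 1 (iii).** Suppose first that $\delta(1/2)\ge1/2$. Then $u(1/2)=1/2$. Since $g(r)\ge e^{-r^2/2}g(0)$, (11) gives $R_1^{\rm sh}\ge e^{-1/8}g(0)/2$. By Lemma 4 with $t=0$,
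$$R(c_0^{HT})=\int_0^\infty g\le\left(2e^{1/8}\sqrt{\pi/2}+2\right)R_1^{\rm sh}\le5R_1^{\rm sh}.$$

Now suppose that $\delta(1/2)<1/2$. Put $\ell(r)=\max(1,r)/2$ and $t=\inf\{r:\delta(r)\ge\ell(r)\}$, so that $t>1/2$. If $t=\infty$, the boundary terms at $t$ and the tail integrals below are omitted.

If $t<\infty$, then $u(t)=\delta(t)=\ell(t)$, and
$$t+\Psi(t-\ell(t))\le4\ell(t).$$
Indeed, for $t\le1$ the left side is nondecreasing in $t$ and hence at most $1+\Psi(1/2)<2$. For $t\ge1$ it is at most $t+1\le2t$. Thus (8) and Lemma 4 give
$$R(c_t^{HT})\le\int_0^tr\delta g+4\delta(t)g(t)+2\int_t^\infty u'g.\tag{12}$$

On $[0,t)$ we have $g'\le(\ell-r)g$. This implies $g(r)\le e^{1/8}g(w)$ for $0\le w\le r<t$, and also $4g'+rg\le(2-3r)_+g$. Integrating the last inequality from $w$ to $t$ yields
$$\int_w^trg+4g(t)\le\left(4+\tfrac23e^{1/8}\right)g(w)\le5g(w).$$
Multiply by $\delta'(w)$ and integrate over $(0,t)$. This shows that the first two terms of (12) total at most $5\int_0^t\delta'g$.

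Finally, integration by parts gives
$$\int_0^t(u'-\delta')g=\int_0^t(u-\delta)(r-\delta)g\ge0,$$
because $u-\delta$ vanishes at both ends. Therefore $R(c_t^{HT})\le5\int_0^\infty u'g=5R_1^{\rm sh}$. $\square$

The proof of Theorem 2 uses two published results. First, if $X\sim N(\xi,I_L)$ and $\|\xi\|^2=\nu$, then for $w>0$
$$P\left\{\|X\|^2\ge L+\nu+2\sqrt{(L+2\nu)w}+2w\right\}\le e^{-w}\tag{13}$$
(Birgé, 2001, Lemma 8.1). Second, let $y\sim N(\theta,\sigma^2I_d)$ and let $v_1,\dots,v_K$ be fixed vectors. Their average with weights proportional to $\exp\{-\|y-v_i\|^2/(4\sigma^2)\}$ has risk at most $\min_i\|v_i-\theta\|^2+4\sigma^2\log K$ (Dalalyan and Tsybakov, 2008, following Leung and Barron, 2006).

**Proof of Theorem 2.** Apply the second result conditionally on $x'$. Its remainder is at most
$$4(1+\tau^{-2})N\log(d+1)\le C\epsilon^{-5/2}\log^2d.$$
Taking the conditional expectation given $x$ does not increase the risk. It therefore suffices to find, for each $L\in\mathcal L_d$, a nonrandom candidate profile whose risk on $x'$ is at most $(1+C\epsilon)R_L^{\rm mon}(\theta)+C$.

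*Case $L<L_0$.* The proof of Proposition 1 gives a monotone $V_N$-valued $c$ with
$$R(c)\le\sec^2(\pi/(2N))R_L^{\rm mon}\le(1+4\epsilon)R_L^{\rm mon}.$$
The corresponding candidate projects $c(\|x_b'\|)x_b'$ onto the ball with center $x_b'$ and radius $\rho_L$. Put $\zeta=x_b'-\theta_b$.

On $\{\|\zeta\|\le\rho_L\}$ the ball contains $\theta_b$, so the projection does not increase the loss. On the same set, the ratio of the $N(0,(1+\tau^2)I_L)$ density to the $N(0,I_L)$ density is at most
$$\exp\left\{L\tau^4/4+\tau^2\left(\sqrt{L\lambda_d}+\lambda_d\right)\right\}\le e^\epsilon.$$
These events therefore contribute at most $e^\epsilon R(c)$ in total.

By (13), the complement has probability at most $d^{-2}$, and there the loss is at most $4\|\zeta\|^2$. By the Cauchy–Schwarz inequality it contributes at most $CL/d$ per block, and hence at most $C$ in total.

*Case $L\ge L_0$.* The calculation follows the penalized Stein method of Cavalier and Tsybakov (2001). We claim that at unit noise, for $\lambda=(1+\epsilon)L$ and $\|\theta_b\|^2=\nu$,
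$$E\|c^{JS}_\lambda(S_b)x_b-\theta_b\|^2\le(1+3\epsilon)\frac{L\nu}{L+\nu}+\frac4d.\tag{14}$$

Stein's unbiased risk estimate equals $S_b^2-L$ if $S_b^2\le\lambda$, and $L-\lambda(2L-4-\lambda)/S_b^2$ otherwise. Since $y(y-2L)$ increases for $y\ge L$, it is at most $S_b^2-L+4I(S_b^2>\lambda)$. If $\nu\le\epsilon L/2$, then (13) with $w=\log d\le\epsilon^2L/64$ gives $P(S_b^2>\lambda)\le1/d$. The risk is then at most $\nu+4/d$, and (14) follows.

If $\nu>\epsilon L/2$, remove the positive part from the profile. By (6) and $h\ge0$, this cannot decrease the risk. Since $\epsilon^2L\ge64$, we have $2L-4-\lambda>0$ and $4\lambda\le\epsilon^2L^2/2$. Stein's formula and Jensen's inequality bound the risk by
$$L-\frac{\lambda(2L-4-\lambda)}{L+\nu}=\frac{L\nu+\epsilon^2L^2+4\lambda}{L+\nu}\le(1+3\epsilon)\frac{L\nu}{L+\nu}.$$
This proves (14).

By rescaling, the candidate's risk on $x_b'$ is at most $1+\tau^2$ times the right side of (14). Summing over the blocks and using (10) completes the proof. $\square$

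For the results of Section 4 we need risk bounds at the threshold $\Lambda=L\lambda_d$.

**Lemma 5.** *Let $c$ be $c_\Lambda^{JS}$ or $c_\Lambda^{SC}$, and let $\nu=\|\theta_b\|^2$. Then*
$$E\|c(S_b)x_b-\theta_b\|^2\le\min\left\{50\nu+\frac{32L}d,\ \left(\sqrt L+\sqrt\Lambda\right)^2,\ \left(2\sqrt L+\frac\Lambda{\sqrt\nu}\right)^2\right\}.$$

*Proof.* Considering $r^2\le2\Lambda$ and $r^2>2\Lambda$ separately shows that $rc(r)\le4(r-\sqrt\Lambda)_+$. The error therefore has norm at most $5\sqrt\nu+4(\|z_b\|-\sqrt\Lambda)_+$. The ball of radius $\sqrt\Lambda$ contains the cube $[-\sqrt{\lambda_d},\sqrt{\lambda_d}]^L$, so
$$E(\|z_b\|-\sqrt\Lambda)_+^2\le L\,E(|z_1|-\sqrt{\lambda_d})_+^2\le Le^{-\lambda_d/2}=L/d.$$
This gives the first bound.

Next, $\|c(S_b)x_b-x_b\|\le\min(S_b,\Lambda/S_b)$. This minimum is at most $\sqrt\Lambda$. It is also 1-Lipschitz in $S_b$, and hence at most $\Lambda/\sqrt\nu+\|z_b\|$. Minkowski's inequality gives the other two bounds. $\square$

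**Proof of Proposition 2.** (i) Take $L=1$. For hard thresholding at $\sqrt{\lambda_d}$, the zero coordinates contribute at most $d\,E\{z_1^2I(z_1^2>\lambda_d)\}=O(\sqrt{\log d})$. For SCAD at $\lambda_d$ they contribute at most 32, by Lemma 5.

A spike is left unchanged except on an event whose probability is at most a negative power of $d$. This holds for hard thresholding when $\beta>1$ and for SCAD when $\beta>a$. On the exceptional event the loss is $O(\log d)$. Each spike thus contributes at most $1+o(1)$.

(ii) Fix a small $\eta\in(0,1/4)$ and put $Q_L=L+\lambda_d$. A block of length $L\le\sqrt d$ contains at most one spike. We claim that, with probability tending to one, the following hold simultaneously for all $L\in\mathcal L_d$.

(a) At least $d^{\eta/2}$ blocks without spikes have $S_b^2>(1-\eta)Q_L$.

(b) At least $(1-\eta)k$ spikes have $z_i\le\eta\mu$ and lie in a block with $S_b^2\le(1+\eta)\beta Q_L$.

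For (a), recall that $\inf_{m\ge0}P(\chi_m^2\ge m)>0$. If $L>\lambda_d/\eta$, then $(1-\eta)Q_L<L$. There are then at least $\sqrt d-k$ blocks without spikes, each of which qualifies with probability bounded away from zero. If $L\le\lambda_d/\eta$, there are $d^{1-o(1)}$ such blocks, and each qualifies with probability at least
$$P(\chi^2_{L-1}\ge L-1)\,P\{\chi_1^2>1+(1-\eta)\lambda_d\}=d^{-1+\eta-o(1)}.$$
The binomial Chernoff bound and a union bound over $L$ give (a).

For (b), in a block with a spike, $S_b^2$ has mean at most $\beta Q_L$ and variance at most $4\beta Q_L$. By Chebyshev's inequality, each spike fails with probability $o(1)$, uniformly in $L$. For fixed $L$ these failures are independent. By Hoeffding's inequality, (b) fails for some $L$ with probability at most $\sqrt d\,e^{-\eta^2k/2}\to0$.

Assume (a) and (b), and consider any $\lambda$ and $L$. If $\lambda\le(1-2\eta)Q_L$, both profiles are at least $\eta$ on the blocks in (a). The loss is then at least $d^{\eta/2}\eta^2(1-\eta)\lambda_d$, which exceeds $k\lambda_d$ for large $d$.

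Otherwise, the blocks in (b) satisfy
$$\frac\lambda{S_b^2}\ge\xi:=\frac{1-2\eta}{(1+\eta)\beta},$$
and so $1-c_\lambda^{JS}(S_b)\ge\xi$. If $\beta<2$ and $\eta$ is small, then $\xi\ge1/2$, and SCAD agrees with James–Stein on these blocks. At each of these spikes $\theta_i-\hat\theta_i=(1-c)\mu-cz_i\ge(\xi-\eta)\mu>0$. The loss is therefore at least $(1-\eta)(\xi-\eta)^2\beta k\lambda_d$. Let $d\to\infty$ and then $\eta\to0$. $\square$

**Proof of Theorem 3.** (i) The first inequality follows from Theorem 1 (i). For the second, we compare the two rules at the same $L$ and $\lambda$. They coincide if $\lambda$ is zero or infinite. Otherwise each profile $c$ is absolutely continuous and increases from 0 to 1. Write the integrand in (6) as $r^2\{h(1-c)^2+(1-h)c^2\}$. Fubini's theorem then gives
$$R(c)=2\int_0^\infty\{(1-c)A+cB\}\,c'\,dt.\tag{15}$$

With $y=r^2/\lambda$, we have
$$0\le c_\lambda^{SC}-c_\lambda^{JS}\le\frac{c_\lambda^{SC}}{\max(a,y)}.\tag{16}$$
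Indeed, the difference vanishes for $y\le2$ and equals $1/y$ for $y>a$. For $2<y\le a$, its ratio to $c_\lambda^{SC}$ is $(y-2)/\{(a-1)y-a\}$, which increases to $1/a$. From (16) and (3),
$$1-c_\lambda^{SC}\le1-c_\lambda^{JS},\qquad c_\lambda^{SC}\le\frac a{a-1}c_\lambda^{JS},\qquad0\le(c_\lambda^{SC})'\le\frac a{a-2}(c_\lambda^{JS})'.$$
Since $A,B\ge0$, substitution in (15) proves the claim.

(ii) The lower bound follows from Proposition 2 on letting $\beta\downarrow a$. For the upper bound, fix $\eta\in(0,1)$ and consider SCAD with any $L\in\mathcal L_d$ and $\lambda>0$.

Suppose that $\lambda\le\Lambda$. By (15) and (8), $R(c_\lambda^{SC})\ge L\langle(c_\lambda^{SC})^2\rangle$. By (16), $r^2(c_\lambda^{SC}-c_\lambda^{JS})^2\le(\lambda/a)(c_\lambda^{SC})^2$. Minkowski's inequality gives
$$R(c_\lambda^{JS})\le\left(1+\sqrt{\lambda_d/a}\right)^2R(c_\lambda^{SC}).$$

Suppose that $\lambda>\Lambda$. We compare with $c_\Lambda^{JS}$ block by block, writing $\nu=\|\theta_b\|^2$. If $\nu>(1-\eta)a\Lambda$, the SCAD risk is at least $(1-o(1))L$ by (10). By Lemma 5, the James–Stein risk is at most
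$$L\left(2+\sqrt{\frac{\lambda_d}{(1-\eta)a}}\right)^2.$$

If $\nu\le(1-\eta)a\Lambda$, consider the event $\{\theta_b^Tz_b\le0,\ \|z_b\|^2\le4L\}$. Its probability is at least $3/8$, by symmetry and Markov's inequality. For large $d$, on this event $S_b^2\le\nu+4L\le(1-\eta/2)a\lambda$. Hence $1-c_\lambda^{SC}(S_b)\ge\kappa$ for a constant $\kappa=\kappa(a,\eta)>0$, and $\theta_b^T(\theta_b-\hat\theta_b)\ge\kappa\nu$. The SCAD risk is thus at least $3\kappa^2\nu/8$, while the James–Stein risk is at most $50\nu+32L/d$.

Summing over the blocks and taking infima, we obtain, uniformly in $\theta$,
$$R^{JS}(\theta)\le\frac{(1+o(1))\lambda_d}{(1-\eta)a}R^{SC}(\theta)+32.$$
If $D(\theta)\ge1/2$, then $32\le64R^{SC}(\theta)$ by Lemma 3. If $D(\theta)<1/2$, then all $\theta_i^2<1$, and the choice $\lambda=\infty$ gives $R^{JS}\le\|\theta\|^2\le2D\le2R^{SC}$. Letting $\eta\to0$ finishes the proof.

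(iii) The lower bounds follow from Proposition 2 on letting $\beta\downarrow1$. For the upper bounds, apply Lemma 5 with $L=1$ and use $\min(\alpha_1\nu,\alpha_2)\le(\alpha_1+\alpha_2)\nu/(1+\nu)$. This gives
$$R^{SC}(\theta)\le\left\{\left(1+\sqrt{\lambda_d}\right)^2+50\right\}D(\theta)+32.$$
Treating $D\ge1/2$ and $D<1/2$ as in (ii), we get $R^{SC}\le\{(1+\sqrt{\lambda_d})^2+114\}D$. Finally, $D\le R^{\rm mon}\le R^{HT}$. $\square$

**Proof of Corollary 1.** Fix an integer $K>2s+1$. For an increasing sequence of levels $j_1<j_2<\cdots$, put $d_i=2^{j_i}$, $n_i=d_i^K$ and $k_i=\lceil\log^4d_i\rceil$. At level $j_i$ place the vector $n_i^{-1/2}\theta^{(3/2)}$ of dimension $d_i$, and set all other levels to zero.

Level $j_i$ contributes to the Besov norm at most a constant times $d_i^{s+1/2-K/2}$ times a power of $\log d_i$, which tends to zero. We may therefore choose the $j_i$ to increase so quickly that
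$$\theta\in B^s_{p,q}(M),\qquad\sum_{l<i}d_l\le k_i,\qquad\sum_{l>i}\|\theta_{j_l}\|^2\le1/n_i.$$

Take $n=n_i$. In (5), bound $R^{\rm mon}$ by the dimension at the levels $j_l$ with $l<i$, by Proposition 2 (i) at level $j_i$, and by $n\|\theta_j\|^2$ at the remaining levels. Since $\log^3n_i=o(k_i)$, the risk of $\hat\theta^W$ is $O(k_i/n_i)$.

By Proposition 2 (ii), level $j_i$ alone contributes at least $(4/3-o(1))k_i\log d_i/n_i$ to the risk of any block SCAD estimator. The result follows because $\log d_i=K^{-1}\log n_i$. $\square$
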